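# Stability of stochastic approximation with adaptive truncations: a short submartingale proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Moulines and Priouret proved that a Markovian stochastic approximation with adaptive truncations is restarted finitely often, and that the number of restarts has a super-exponential tail. They assume a $C^1$ Lyapunov function with compact level sets, Hölder solutions of the Poisson equation, a local moment bound, and summability conditions on the stepsizes. We derive their theorem from a single one-step inequality for a smooth, compactly supported function of the parameter. The proof needs no pathwise stability lemma and no maximal inequality, and it works under a weaker stepsize condition. The same inequality gives their convergence theorem, in which the Lyapunov function is global and its values on the stationary set have empty interior.

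**Key words.** Stochastic approximation, controlled Markov noise, adaptive truncation, perturbed Lyapunov function.

**AMS subject classifications.** 62L20, 60J05, 60G42

## 1. Introduction

Many estimation and simulation problems come down to solving $h(\theta)=0$ on an open set $\Theta\subset\mathbb R^d$, where $h(\theta)$ is the mean of a function $H(\theta,\cdot)$ under the invariant law of a Markov kernel $P_\theta$. Stochastic approximation, which goes back to [16], looks for a solution through the recursion

$$X_k\sim P_{\theta_{k-1}}(X_{k-1},\cdot),\qquad \theta_k=\theta_{k-1}+\gamma_kH(\theta_{k-1},X_k).\tag{1.1}$$

Convergence results for (1.1) usually presuppose that the iterates stay in a compact subset of $\Theta$. The procedure of [7], [6] enforces this by restarting the recursion whenever it leaves a compact set, which is then enlarged. Andrieu, Moulines and Priouret [1], [2] developed this procedure for Markov noise. Their main theorem [1, Theorem 4.6] says that, under a Lyapunov condition and local conditions on the noise, and for suitable stepsizes, the number of restarts has a super-exponential tail. They deduce almost sure convergence under a stronger Lyapunov condition [1, Theorem 4.8].

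Their stability proof has two parts. A deterministic comparison with an auxiliary sequence confines the iterates as long as all partial sums of the noise are small [1, Lemma 3.1, Proposition 3.2]. The supremum of these sums is then estimated through a five-term decomposition and the inequalities of Burkholder, Doob and Minkowski [1, Lemma 4.3, Proposition 4.4, Appendix A]. Convergence needs a further deterministic theorem, adapted from [9].

The result has since been extended to subgeometric kernels [8] and to discontinuous fields [11]; the latter paper follows the same two-part plan. The short proof in [14] also uses an auxiliary sequence, and concerns martingale noise and a quadratic Lyapunov function. A direct Lyapunov argument is given in [3], for a different algorithm and a $C^2$ Lyapunov function with bounded Hessian. It too estimates suprema of noise sums.

The proof given here dispenses with both parts. A strict Lyapunov inequality on a compact set survives smoothing. Hence a $C^1$ Lyapunov function produces a smooth, compactly supported $f$, with $0\le f\le1$, that equals $1$ on the restart set and satisfies $\langle\nabla f,h\rangle\ge0$ everywhere (Lemma 3.1). After a small correction, $f(\theta_k)$ is a submartingale up to summable errors (Proposition 4.1). Taking expectations bounds the probability of another restart, and the main theorem follows (Theorem 4.2). Applying the same inequality to other such functions proves convergence (Theorem 4.5).

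The ingredients have clear precedents.

- Bounding exit probabilities by supermartingales is classical [12], and so is allowing summable errors [17].
- The correction is Kushner's perturbed Lyapunov function (see [13]). It was recently combined with a Moreau envelope in [15], for contractive mean fields and a fixed kernel.
- Exit estimates based on a $C^2$ Lyapunov function and the Poisson equation appear in [4, Part II], as does a stepsize condition of the form $\sum\gamma_k^{1+\alpha}<\infty$.
- The smoothing of Lyapunov functions is studied in [18], [10]. Detecting recurrent points with the family of all smooth Lyapunov functions is an idea from Conley theory; see [5, Theorem 1].
- The final product over restarts is that of [1, Proposition 4.1].

Our contribution is to show that these devices, applied to compactly supported functions, replace the pathwise analysis with no additional hypothesis. No result of the works above is used in the proofs.

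Section 2 describes the algorithm and Section 3 introduces the functions $f$. Section 4 proves stability and then convergence. Two elementary lemmas are proved in Appendix A.

## 2. Setting and description of the procedure

Let $\mathsf X$ be a measurable space and $(P_\theta,\theta\in\Theta)$ a family of Markov kernels on $\mathsf X$, with invariant probabilities $\pi_\theta$. Let $H:\Theta\times\mathsf X\to\mathbb R^d$ be such that $H_\theta=H(\theta,\cdot)$ is $\pi_\theta$-integrable, and put $h(\theta)=\pi_\theta(H_\theta)$. All functions and kernels are taken to be jointly measurable. The procedure of [1] uses the following data:

- compact sets $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$, $q\ge0$, with union $\Theta$, so that each compact subset of $\Theta$ lies in some $\mathcal K_q$;
- positive non-increasing sequences $(\gamma_k,k\ge0)$ and $(\epsilon_k,k\ge0)$;
- a set $\mathsf K\subset\mathsf X$ and a function $\phi:\mathbb N\to\mathbb Z$ with $\phi(j)\ge1-j$.

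**Algorithm 1.** Start from $(X_0,\theta_0)\in\mathsf K\times\mathcal K_0$ and $\kappa_0=\nu_0=\zeta_0=0$. For $n\ge1$, put $k=\zeta_{n-1}+1$ and proceed as follows.

1. Draw $\bar X\sim P_{\theta_{n-1}}(X_{n-1},\cdot)$ and let $\bar\theta=\theta_{n-1}+\gamma_kH(\theta_{n-1},\bar X)$.
2. If $\bar\theta\in\mathcal K_{\kappa_{n-1}}$ and $|\bar\theta-\theta_{n-1}|\le\epsilon_k$, *accept*: take $(X_n,\theta_n)=(\bar X,\bar\theta)$ and
$$(\kappa_n,\nu_n,\zeta_n)=(\kappa_{n-1},\ \nu_{n-1}+1,\ \zeta_{n-1}+1).$$
3. Otherwise *restart*: choose $(X_n,\theta_n)\in\mathsf K\times\mathcal K_0$ and take
$$(\kappa_n,\nu_n,\zeta_n)=(\kappa_{n-1}+1,\ 0,\ \zeta_{n-1}+\phi(\nu_{n-1})).$$

Thus $\kappa_n$ counts the restarts and $\nu_n$ is the time since the last one. As in the analysis of [1], stepsizes and thresholds are indexed by $\zeta_n$. The restart point may be fixed, drawn independently of the past, or computed from $(\bar X,\bar\theta)$.

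The process $(X_n,\theta_n,\kappa_n,\nu_n,\zeta_n)$ is a Markov chain. We write $\bar{\mathbb P}_{x,\theta}$ for its law when $(X_0,\theta_0)=(x,\theta)$, and set

$$T_q=\inf\{n:\kappa_n=q\},\qquad\kappa_\infty=\sup_n\kappa_n .$$

The difference $\zeta_n-\nu_n$ is unchanged by an accepted step and increases by at least one at a restart. Therefore

$$\zeta_n\ge\kappa_n\quad\text{for all }n.\tag{2.1}$$

This is the only property of $\phi$ that we use. The theorems of [1] are stated for $\phi\equiv1$.

## 3. Lyapunov functions and smooth barriers

For a $C^1$ function $v$ on $\Theta$, write $Dv=\langle\nabla v,h\rangle$. The Lyapunov condition of [1] is the following.

**(A1)** The field $h$ is continuous. There are a $C^1$ function $w:\Theta\to[0,\infty)$ and a number $M_0$ such that every level set $\{w\le M\}$ is compact and $Dw<0$ on $\{w>M_0\}$.

Call $f\in C^\infty(\mathbb R^d)$ a *barrier* if its support is a compact subset of $\Theta$ and $Df\ge0$ on $\Theta$. The next lemma, obtained in Appendix A by mollifying and applying a cutoff, is the only deterministic input to the stability theorem.

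**Lemma 3.1.** *Let $h$ be continuous, $v\in C^1(\Theta)$ and $a<b$. Suppose that $\{v\le b\}$ is compact and that $Dv<0$ on $\{a\le v\le b\}$. Then there is a barrier $f$ such that $0\le f\le1$, $f=1$ on $\{v\le a\}$, and $Df>0$ on $\{v=(a+b)/2\}$.*

## 4. Control of the restarts

For $s\ge0$, let $\mathbb P^s_{x,\theta}$ be the law of the untruncated recursion (1.1), started at time $s$ from $(X_s,\theta_s)=(x,\theta)$ and frozen once $\theta_k\notin\Theta$. Let $(\mathcal F_k,k\ge s)$ be its filtration. For a compact $Q\subset\Theta$, put

$$\tau(Q)=\inf\{k>s:\ \theta_k\notin Q\ \text{ or }\ |\theta_k-\theta_{k-1}|>\epsilon_k\}.$$

This time is non-decreasing in $Q$. The strong Markov property links the two processes.

**(M)** Suppose that Algorithm 1 is in a state with $(X,\theta,\kappa,\zeta)=(x,\theta,q,s)$ at a finite stopping time. Given the past, it then follows the law $\mathbb P^s_{x,\theta}$ until its next restart, which occurs after $\tau(\mathcal K_q)-s$ steps.

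We make the following assumption on the noise.

**(A2)** For each $\theta\in\Theta$, the equation $g_\theta-P_\theta g_\theta=H_\theta-h(\theta)$ has a solution $g_\theta$; put $u_\theta=P_\theta g_\theta$. There are $W:\mathsf X\to[1,\infty]$, $\alpha\in(0,1]$ and $p\ge1+\alpha$ with the following property. For each compact $Q\subset\Theta$ there are $C<\infty$ and $\eta_Q>0$ such that, for all $\theta,\theta'\in Q$, all $x$ with $W(x)<\infty$, and all $k\ge s\ge0$,

$$|H_\theta(x)|+|u_\theta(x)|\le CW(x),\qquad|u_\theta(x)-u_{\theta'}(x)|\le C|\theta-\theta'|^\alpha W(x),\tag{4.1}$$

$$\mathbb E^s_{x,\theta}\Big[W^p(X_k)\,\mathbf 1\{\theta_j\in Q\text{ and }|\theta_j-\theta_{j-1}|\le\eta_Q\text{ for }s<j<k\}\Big]\le CW^p(x).\tag{4.2}$$

This is implied by (A2) of [1], where $p\ge2$. Indeed, (4.1) is contained in [1, (4.8)–(4.10)], and (4.2) is [1, (4.12)] for the shifts of $(\gamma_k)$.

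Taking $k=s+1$ in (4.2) gives

$$P_\theta W^p\le CW^p,\qquad\theta\in Q.\tag{4.3}$$

In particular, for both processes, $W(X_k)$ stays finite almost surely if it is finite at the start. If $\epsilon_s\le\eta_Q$, then (4.2) also gives

$$\mathbb E^s_{x,\theta}\big[W^p(X_k)\mathbf 1\{\tau(Q)>k\}\big]\le CW^p(x),\qquad\theta\in Q,\ k\ge s.\tag{4.4}$$

Now fix a barrier $f$ and a compact $Q\subset\Theta$ containing its support, and write $\tau=\tau(Q)$. Let $\psi(\theta,x)=\langle\nabla f(\theta),u_\theta(x)\rangle$ for $\theta\in Q$, and $\psi(\theta,x)=0$ for $\theta\in\mathbb R^d\setminus Q$. Define

$$V_k(\theta,x)=f(\theta)+\gamma_k\psi(\theta,x),\qquad Z_k=V_k(\theta_k,X_k)\mathbf 1\{\tau>k\},$$

$$e_k=(\gamma_{k-1}-\gamma_k)+\gamma_k^{1+\alpha}+(\gamma_k/\epsilon_k)^p .$$

Below, $C$ may change from line to line. It may depend on $f$, $Q$ and the data of the problem, but not on time indices or starting points.

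**Proposition 4.1.** *Assume (A2). Let $\theta\in Q$, $W(x)<\infty$ and $\epsilon_s\le\eta_Q$. Then, for $k>s$,*

$$\mathbb E^s_{x,\theta}[Z_k\mid\mathcal F_{k-1}]\ge Z_{k-1}+\big(\gamma_kDf(\theta_{k-1})-Ce_kW^p(X_{k-1})\big)\mathbf 1\{\tau>k-1\}.\tag{4.5}$$

*Proof.* The gradient of $f$ is bounded and Lipschitz, hence $\alpha$-Hölder on $\mathbb R^d$. Consequently, for all $z,z'\in\mathbb R^d$ and all $y$ with $W(y)<\infty$,

$$|\psi(z,y)|\le CW(y),\qquad|\psi(z,y)-\psi(z',y)|\le C|z-z'|^\alpha W(y).\tag{4.6}$$

For $z,z'\in Q$ this follows from (4.1). If $z\in Q$ and $z'\notin Q$, the difference equals $\langle\nabla f(z)-\nabla f(z'),u_z(y)\rangle$ and obeys the same bound. By (4.4) and (4.6), $Z_k$ is integrable.

Both sides of (4.5) vanish on $\{\tau\le k-1\}$, so we work on $\{\tau>k-1\}\in\mathcal F_{k-1}$. Write $z=\theta_{k-1}\in Q$, $z'=\theta_k$, $y=X_k$ and $t=\gamma_kW(y)$. Then $z'-z=\gamma_kH_z(y)$, so $|z'-z|\le Ct$. Taylor's formula and (4.6), followed by the Poisson equation $H_z+u_z=h(z)+g_z$, give

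$$\begin{aligned}V_k(z',y)&\ge f(z)+\gamma_k\langle\nabla f(z),H_z(y)+u_z(y)\rangle-Ct^{1+\alpha}\\&=f(z)+\gamma_kDf(z)+\gamma_k\langle\nabla f(z),g_z(y)\rangle-Ct^{1+\alpha}.\end{aligned}$$

Since $V_k(\cdot,y)$ vanishes outside $Q$, we have $Z_k=V_k(z',y)$ unless $|z'-z|>\epsilon_k$. In that case $Z_k=0$ and $t/\epsilon_k\ge1/C$. As $\epsilon_k\le\epsilon_0$, we then have

$$|V_k(z',y)|\le C(1+t)\le C(t/\epsilon_k)^p .$$

Using $W^{1+\alpha}\le W^p$, we obtain in both cases

$$Z_k\ge f(z)+\gamma_kDf(z)+\gamma_k\langle\nabla f(z),g_z(y)\rangle-Ce_kW^p(y).$$

Given $\mathcal F_{k-1}$, the law of $y$ is $P_z(X_{k-1},\cdot)$. Since $P_zg_z=u_z$, the bound (4.3) yields

$$\mathbb E^s_{x,\theta}[Z_k\mid\mathcal F_{k-1}]\ge V_k(z,X_{k-1})+\gamma_kDf(z)-Ce_kW^p(X_{k-1}).$$

Finally, $|V_k(z,X_{k-1})-Z_{k-1}|\le C(\gamma_{k-1}-\gamma_k)W(X_{k-1})\le Ce_kW^p(X_{k-1})$. ∎

The last assumption makes the errors summable.

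**(A3)** (i) $\epsilon_k\to0$ and $\sum_k\{\gamma_k^{1+\alpha}+(\gamma_k/\epsilon_k)^p\}<\infty$. (ii) $\sum_k\gamma_k=\infty$.

Condition (A3)(i) of [1] asks that $\epsilon_k\to0$ and that $\sum\gamma_k^2$, $\sum\gamma_k\epsilon_k^\alpha$ and $\sum(\gamma_k/\epsilon_k)^p$ be finite.¹ It implies ours: the last series forces $\gamma_k\le\epsilon_k$ for large $k$, and then $\gamma_k^{1+\alpha}\le\gamma_k\epsilon_k^\alpha$. Our condition is preserved when $\epsilon_k$ is replaced by $\epsilon_{k-1}$, so either threshold may be used in Algorithm 1.

> ¹ In our copy of [1], the exponent of $\epsilon_k$ in the second series reads $2$. The intended exponent is $\alpha$, as the clause and the example following that condition show, and as in [2].

Under (A3)(i), the tails

$$r_s=\sum_{k>s}e_k=\gamma_s+\sum_{k>s}\big\{\gamma_k^{1+\alpha}+(\gamma_k/\epsilon_k)^p\big\}$$

decrease to $0$. Take expectations in (4.5), sum over $s<k\le n$, and use (4.4). For every $j\ge s$, replacing $Z_j$ by $f(\theta_j)\mathbf 1\{\tau>j\}$ changes its mean by at most $C\gamma_jW^p(x)\le Cr_sW^p(x)$, by (4.4) and (4.6). Making this replacement for $j=s$ and $j=n$, we obtain

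$$\mathbb E^s_{x,\theta}\big[f(\theta_n)\mathbf 1\{\tau>n\}\big]\ge f(\theta)+\mathbb E^s_{x,\theta}\Big[\sum_{k=s+1}^{n\wedge\tau}\gamma_kDf(\theta_{k-1})\Big]-Cr_sW^p(x).\tag{4.7}$$

We can now prove the main theorem, which contains [1, Theorem 4.6].

**Theorem 4.2.** *Assume (A1), (A2), (A3)(i) and $\sup_{\mathsf K}W<\infty$. There are $C$ and $q_0$ such that, for all $k>q_0$,*

$$\sup_{(x,\theta)\in\mathsf K\times\mathcal K_0}\bar{\mathbb P}_{x,\theta}(\kappa_\infty\ge k)\le\prod_{q=q_0}^{k-1}(Cr_q).\tag{4.8}$$

*In particular, $\kappa_\infty<\infty$ almost surely, and*

$$\lim_{k\to\infty}\frac1k\log\sup_{(x,\theta)\in\mathsf K\times\mathcal K_0}\bar{\mathbb P}_{x,\theta}(\kappa_\infty\ge k)=-\infty .$$

*Proof.* Choose $a>M_0$ with $\mathcal K_0\subset\{w\le a\}$. Lemma 3.1, with $v=w$ and $b=a+1$, gives a barrier $f$ with $0\le f\le1$ and $f=1$ on $\mathcal K_0$. Let $Q$ be its support, and choose $q_0$ such that $Q\subset\mathcal K_{q_0}$ and $\epsilon_{q_0}\le\eta_Q$.

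Let $s\ge q\ge q_0$ and $(x,\theta)\in\mathsf K\times\mathcal K_0$. Since $Df\ge0$ and $W$ is bounded on $\mathsf K$, (4.7) gives, for all $n>s$,

$$\mathbb P^s_{x,\theta}(\tau(\mathcal K_q)>n)\ge\mathbb E^s_{x,\theta}\big[f(\theta_n)\mathbf 1\{\tau(Q)>n\}\big]\ge1-Cr_q .$$

Hence $\mathbb P^s_{x,\theta}(\tau(\mathcal K_q)<\infty)\le Cr_q$.

At time $T_q$ the algorithm is in $\mathsf K\times\mathcal K_0$, and $\zeta_{T_q}\ge q$ by (2.1). Property (M) therefore gives

$$\bar{\mathbb P}_{x,\theta}(T_{q+1}<\infty)\le Cr_q\,\bar{\mathbb P}_{x,\theta}(T_q<\infty).$$

As $\{\kappa_\infty\ge k\}=\{T_k<\infty\}$, this proves (4.8). The remaining claims follow because $\log(Cr_q)\to-\infty$, and so do its Cesàro means. ∎

*Remark.* For $\gamma_k=(k+1)^{-\beta}$ with $\beta\le1$, thresholds satisfying (A3) exist as soon as $\beta>1/(1+\alpha)$. The conditions of [1] require $\beta>(1+\alpha/p)/(1+\alpha)$. For $\alpha=1$ and $p=2$, these ranges are $\beta>1/2$ and $\beta>3/4$. On the other hand, for large $p$ the intermediate estimates of [1, Proposition 4.4] can give smaller factors than those in (4.8). Those estimates are not part of the theorem, and we do not reprove them.

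### 4.1. Convergence of the iterates

Let $\mathcal L=\{\theta\in\Theta:Dw(\theta)=0\}$. Under (A1) this is a closed subset of $\{w\le M_0\}$, hence compact. The additional hypothesis of [1] is the following.

**(A4)** $Dw\le0$ on $\Theta$, and $w(\mathcal L)$ has empty interior.

We use two facts: some barrier increases strictly at any given point outside $\mathcal L$, and every barrier converges along the iterates. The first is proved in Appendix A.

**Lemma 4.3.** *Assume (A1) and let $\theta_*\in\Theta$. Suppose that $w(\theta_*)>M_0$, or that (A4) holds and $\theta_*\notin\mathcal L$. Then some barrier $f$ satisfies $Df(\theta_*)>0$.*

**Lemma 4.4.** *Assume (A1)–(A3) and $\sup_{\mathsf K}W<\infty$, and let $f$ be a barrier. Almost surely along Algorithm 1, $f(\theta_n)$ converges and $\liminf_nDf(\theta_n)=0$.*

*Proof.* Consider first the untruncated recursion, in the setting of Proposition 4.1. By (4.5), the process

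$$Z_n+C\sum_{k=s+1}^{n\wedge\tau}e_kW^p(X_{k-1})$$

is a submartingale. Both of its terms are bounded in $L^1$ by (4.4), and the second is non-decreasing. An $L^1$-bounded submartingale converges almost surely (Doob's theorem), so $Z_n$ converges.

By (4.4) and (A3)(i), the series $\sum_n(\gamma_nW(X_n))^{1+\alpha}\mathbf 1\{\tau>n\}$ has finite mean. Thus, on $\{\tau=\infty\}$, we have $Z_n-f(\theta_n)\to0$, and $f(\theta_n)$ converges. Moreover $f$ is bounded, so (4.7) shows that $\sum_k\gamma_kDf(\theta_{k-1})<\infty$ almost surely on $\{\tau=\infty\}$. By (A3)(ii), $\liminf_nDf(\theta_n)=0$ on that event.

Now return to the algorithm. Fix $q$, put $Q=\mathcal K_q\cup\operatorname{supp}f$, and fix integers $m$ and $s$ with $\epsilon_s\le\eta_Q$. Since $\tau(\mathcal K_q)\le\tau(Q)$, property (M) at time $m$ gives both conclusions almost surely on

$$\{\kappa_m=\kappa_\infty=q,\ \zeta_m=s\}.$$

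These countably many events cover $\{\kappa_\infty<\infty\}$, because $\zeta_m\to\infty$ after the last restart. That event has probability one by Theorem 4.2. ∎

The next theorem contains [1, Theorem 4.8].

**Theorem 4.5.** *Assume (A1)–(A3) and $\sup_{\mathsf K}W<\infty$, and let $(x,\theta)\in\mathsf K\times\mathcal K_0$. Then, $\bar{\mathbb P}_{x,\theta}$-almost surely, $(\theta_n)$ stays in a (random) compact subset of $\Theta$ and $\limsup_nw(\theta_n)\le M_0$. If (A4) also holds, then $d(\theta_n,\mathcal L)\to0$ almost surely.*

*Proof.* By Theorem 4.2, the sequence stays in the compact set $\mathcal K_{\kappa_\infty}$. It remains to show that it has no limit point in $U$, where $U=\{w>M_0\}$ in general and $U=\Theta\setminus\mathcal L$ under (A4).

Let $\theta_*\in U$ and take $f$ from Lemma 4.3. Choose a closed ball $B\subset\Theta$, centred at $\theta_*$, with $\min_BDf>0$. Choose a smooth function $\chi$, supported in $B$, that equals $1$ on an open ball $B'\ni\theta_*$. For small $t>0$, the function $f+t\chi$ is again a barrier.

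Lemma 4.4, applied to $f$ and to $f+t\chi$, shows that $\chi(\theta_n)$ converges almost surely. Since $\liminf_nDf(\theta_n)=0$, we have $\theta_n\notin B$ infinitely often, so the limit is $0$. Hence $B'$ is almost surely visited only finitely often. Countably many such balls $B'$ cover $U$. ∎

## Appendix A. Proofs of the deterministic lemmas

*Proof of Lemma 3.1.* Put $\delta=(b-a)/4$ and $S=\{v\le b\}$. The mollifications of $v$ and their gradients converge to $v$ and $\nabla v$ uniformly on the compact set $S$. So there is a function $\tilde v$, smooth near $S$, such that $|\tilde v-v|<\delta$ on $S$ and $D\tilde v<0$ on the compact set $\{a\le v\le b\}$.

Take a smooth $\sigma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,a+\delta]$, equals $0$ on $[b-\delta,\infty)$, and has $\sigma'<0$ in between. Set $f=\sigma\circ\tilde v$ on $S$ and $f=0$ elsewhere.

Then $f=1$ on $\{v\le a\}$. Also, $f$ is smooth on the open set $\{v<b\}$ and vanishes outside its compact subset $S\cap\{\tilde v\le b-\delta\}$. Thus $f$ is smooth on $\mathbb R^d$, with compact support in $\{v<b\}$.

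On $\{v<b\}$ we have $Df=\sigma'(\tilde v)\,D\tilde v$. The first factor is nonzero exactly when $a+\delta<\tilde v<b-\delta$. In that case $a<v<b$, both factors are negative, and $Df>0$. This case includes every point with $v=(a+b)/2$. ∎

*Proof of Lemma 4.3.* If $w(\theta_*)>M_0$, apply Lemma 3.1 to $v=w$ and an interval $[a,b]\subset(M_0,\infty)$ centred at $w(\theta_*)$.

Suppose now that (A4) holds and $\theta_*\notin\mathcal L$. Take a smooth $\chi\ge0$ with compact support in $\Theta\setminus\mathcal L$ and $\chi(\theta_*)=1$, and put $v=w+t\chi$ with $t>0$. The level sets of $v$ are compact, and $v=w$ on $\mathcal L$. Since $Dw$ is negative and continuous on the support of $\chi$, we have $Dv<0$ on $\Theta\setminus\mathcal L$ for all small $t$.

As $w(\mathcal L)$ has empty interior, one such $t$ satisfies $v(\theta_*)=w(\theta_*)+t\notin w(\mathcal L)$. As $w(\mathcal L)$ is compact, some interval $[a,b]$ with $a<b$, centred at $v(\theta_*)$, is disjoint from it. Then $\{a\le v\le b\}$ does not meet $\mathcal L$, so $Dv<0$ there, and Lemma 3.1 applies. ∎
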